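# Convergence and denoising error in nonlinear diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two diffusion models trained on independent data often turn the same noise into nearly the same image. What does this agreement measure? Maillard and Goldt answered the question for linear models. Here we treat arbitrary learnt distributions, each sampled by continuous-time DDPM with its own exact denoiser. For all data and all training algorithms, the overlap $q$ of the two samples is at least $\int_0^\infty \bar e(t)^2dt$, where $\bar e(t)$ is the model's denoising error at signal-to-noise ratio $t$. On spiked Gaussian data we obtain an asymptotically exact formula for $q$, valid for every rotation-equivariant algorithm whose samples have the right energy, and at every sample size. It equals this floor when the posterior variance concentrates. It also shows that $1-q$ lies between two and four times a noise-averaged Kullback-Leibler divergence per dimension, and both constants are sharp. Without a Gaussian bulk, even very accurate learning guarantees nothing above the floor. We construct one-parameter families in dimension $d$ that are learnt at rate $1/n$, on which independent models stay at the floor up to $n=\exp(d^{c_0})$ samples.

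## 1 Introduction

Whether a generative model has learnt its data distribution is hard to check. The distribution is unknown, and a model that copies its training set also produces realistic samples. Kadkhodaie, Guth, Simoncelli and Mallat [1] proposed a test that avoids both difficulties: train two diffusion models on disjoint data sets, give them the same noise, and compare their outputs. With few training images the outputs are unrelated, and with many they nearly coincide. This *convergence* has been seen across architectures [2] and with the stochastic DDPM sampler [3,4]. It is widely read as evidence of generalisation.

Maillard and Goldt [3] asked how much data convergence requires and what it says about the learnt distribution. For linear models on spiked Gaussian data, they computed the overlap $q$ of the two outputs, related it to the Kullback-Leibler divergence, and found that it ignores the spike. Wang, Zavatone-Veth and Pehlevan [5] analysed linear denoisers with general covariances. These results rest on random matrix theory, and [3] leaves open how much survives for nonlinear models or non-Gaussian data.

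Results on general models are of a different kind. In a fixed dimension and on a fixed compact set, agreement under shared noise is topologically equivalent to Wasserstein closeness [6]. The path fluctuations of empirical models are also known in fixed dimension [7]. The stability bounds of [8,9] concern the deterministic sampler and need a regular target. None of these works determines $q$ in high dimension.

Here we relate $q$ to the model's denoising error as a function of the noise level. In Section 2 we show that this curve always bounds $q$ from below, and we give an exact formula under rotational symmetry. Neither result needs a bound on the Lipschitz constant of the denoiser. In Section 3 we deduce that, on spiked data, convergence is equivalent to generalisation in Kullback-Leibler divergence per dimension. In Section 4 we show that the equivalence fails badly for other data, and that the lower bound is then all that accuracy guarantees.

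## 2 Convergence in nonlinear generative models

A training algorithm turns $n$ independent samples of $P^\star$ on $\mathbb R^d$ into a random distribution $\hat P$. We assume that each model is compactly supported, or is such a law convolved with a Gaussian. The support may be arbitrarily large.

For $X\sim P$ and an independent Brownian motion $W$, the denoiser of $P$ is $m_P(y,t)=\mathbb E[X\mid tX+W_t=y]$. Given a Brownian *seed* $B$, we generate a sample by

$$dY_t=m_P(Y_t,t)\,dt+dB_t,\qquad Y_0=0,\qquad \Phi_P(B)=\lim_{t\to\infty}Y_t/t. \tag{1}$$

The drift is Lipschitz, so the solution is unique. Up to a change of time and scale, this is DDPM [10] in continuous time. It is also Eldan's stochastic localisation [11,12], and $\Phi_P$ is the Brownian transport map [13].

We use two standard facts [11–13]. First, $X=\Phi_P(B)$ has law $P$, and $W_t=Y_t-tX$ is a Brownian motion independent of $X$. Second, $m_t=m_P(Y_t,t)$ satisfies

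$$dm_t=C_t\,dB_t,\qquad m_\infty=X,\qquad C_t=\nabla m_P(Y_t,t)=\operatorname{Cov}(X\mid Y_t). \tag{2}$$

Now train two models independently and set $X^{(b)}=\Phi_{\hat P^{(b)}}(B)$ for $b=0,1$. Superscripts are omitted for a single model. Define

$$q=\frac1d\,\mathbb E\langle X^{(0)},X^{(1)}\rangle,\qquad e_t=\frac1d\operatorname{tr}C_t,\qquad \bar e(t)=\mathbb Ee_t=\frac1d\,\mathbb E|X-m_t|^2 .$$

Expectations run over training and the seed. When $|X|^2/d\to1$ in $L^2$, $q$ is asymptotically the mean cosine between the samples. We call $\bar e$ the *denoising curve*. It is the error of the model on its own samples.

### 2.1 The denoising error sets a floor on convergence

**Theorem 1.** *For any data distribution, sample size and training algorithm with $\mathbb E|X|^2<\infty$,*

$$q\ \ge\ q_\flat:=\frac1d\Big(|\mathbb EX|^2+\int_0^\infty\|\mathbb EC_t\|_F^2\,dt\Big)\ \ge\ \int_0^\infty\bar e(t)^2\,dt. \tag{3}$$

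The short proof is in Appendix A.1. It projects (2) onto the Gaussian vector $\int\mathbb EC_t\,dB_t$, a device that Eldan, Mikulincer and Zhai used for central limit theorems [14]. The true distribution does not appear in (3). Models whose samples are hard to denoise converge whether or not they are right.

### 2.2 Equivariant models obey an exact formula at every sample size

An algorithm is *equivariant* if applying an orthogonal map to its training set applies the same map to $\hat P$, in law. Examples include the linear model of [3], Gaussian kernel density estimators, and Gaussian mixtures fitted by expectation-maximisation from an invariant initialisation. If the data are invariant under the orthogonal maps of a subspace $V$, then so is the law of $\hat P$.

Write $\Pi_V$ for the projection onto $V$, and let $X_V=\Pi_VX$ and $e_{V,t}=\operatorname{tr}(\Pi_VC_t)/\dim V$.

**Theorem 2.** *Fix $R\ge1$. Suppose that $D=\dim V\ge d/R$ and $\mathbb E|X|^4\le Rd^2$. Suppose also that the law of $\hat P$ is invariant under all orthogonal maps that fix $V^\perp$ pointwise. Then, for $d\ge2$,*

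$$0\le\frac1d\,\mathbb E\langle X_V^{(0)},X_V^{(1)}\rangle-\frac Dd\int_0^\infty\mathbb E\big[e^{(0)}_{V,t}\,e^{(1)}_{V,t}\big]dt\le\frac{C_R}{(\log d)^{1/3}}. \tag{4}$$

The constant does not depend on the algorithm or on $n$, and the structure in $V^\perp$ is arbitrary. If the data have several large isotropic blocks, the theorem applies to each.

We call the following the *spiked setting*.

- The data law is $P^\star=\mathsf N(0,I+\sum_{i\le k}\beta_iu_iu_i^\top)$, with $k=o(d)$ orthonormal spikes and bounded $\beta_i\ge0$.
- The algorithm is equivariant, and $n=n(d)$ is arbitrary.
- The samples have the right energy: $|X|^2/d\to1$ in $L^2$, and $\sum_i\mathbb E\langle u_i,X\rangle^2=o(d)$.

In this setting Theorem 2 gives

$$q=\int_0^\infty\mathbb E\big[e_t^{(0)}e_t^{(1)}\big]dt+o(1). \tag{5}$$

If moreover $\operatorname{Var}e_t\to0$ for almost every $t$, then the floor is attained:

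$$q=\int_0^\infty\bar e(t)^2\,dt+o(1). \tag{6}$$

Two such algorithms with the same denoising curve have the same overlap, even if one recovers every spike and the other recovers none. The insensitivity found in [3] is therefore not an effect of linearity.

For a centred linear model with limiting covariance spectrum $\lambda$, we have $\bar e(t)\to\mathbb E[\lambda/(1+t\lambda)]$. Equation (6) becomes

$$q\to\mathbb E\Big[\lambda\lambda'\,\frac{\log\lambda-\log\lambda'}{\lambda-\lambda'}\Big],$$

with $\lambda'$ an independent copy. This is the DDPM counterpart of the formula $\mathbb E\sqrt{\lambda\lambda'}$ of [3].

### 2.3 Finitely many snapshots of the seed carry almost all its information

If a sample depended on only a few Gaussian vectors, symmetry would force its average over training sets into their span. A Brownian path, however, spans all of $\mathbb R^d$. Replacing it by a few increments would normally require a dimension-free stability bound for (1), and Section 4 shows how unstable (1) can be. We instead control the information lost by discretising the seed.

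**Lemma 3.** *For every training algorithm, every $T>0$ and every integer $r\ge2$, the conditional mutual information satisfies*

$$I\big(X;\,(B_t)_{t\le T}\ \big|\ B_{T/r},B_{2T/r},\dots,B_T\big)\le\frac{3T\,\mathbb E|X|^2}{\log r}.$$

Predicting a uniformly random direction with constant correlation takes order $d$ nats. The lemma shows that the fine detail of the seed supplies fewer. We prove it in Appendix A.2 and deduce Theorem 2 in Appendix A.3.

## 3 On spiked data, convergence measures the Kullback-Leibler divergence

As in [3], we compare the two distributions after adding the same noise to both. We then average over noise levels:

$$\mathcal K_t=\frac1d\,\mathbb E\,\mathrm{KL}\big(\hat P*\mathsf N(0,I/t)\,\big\|\,P^\star*\mathsf N(0,I/t)\big),\qquad \bar{\mathcal K}=\int_0^\infty\frac{\mathcal K_t\,dt}{(1+t)^2}.$$

**Theorem 4.** *In the spiked setting,*

$$2\bar{\mathcal K}-o(1)\ \le\ 1-q\ \le\ 4\bar{\mathcal K}+o(1). \tag{7}$$

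*Neither constant can be improved.*

The proof is in Appendix B, and it does not require $e_t$ to concentrate. For these data, Theorem 4 justifies the test of [1] for all equivariant models, linear or not. Comparing two models with each other measures their divergence from the truth to within a factor of two.

## 4 Beyond a Gaussian bulk: the case of independent components

### 4.1 Convergence above the floor counts shared latent directions

Fix a centred, compactly supported *source* $\mu$ on $\mathbb R^p$ with second moment $p$. Let $\Xi$ have $d_1$ independent rows of law $\mu$. For an orthogonal $d_1\times d_1$ matrix $O$, let $P_O$ be the law of $O\Xi$, in dimension $d=d_1p$. For $p=1$ this is the model of independent component analysis.

Let $pw_k$ be the squared norm of the $k$th Wiener chaos component of $\Phi_\mu$. Then $\sum_{k\ge1}w_k=1$, and by (2),

$$w_1=\frac1p\int_0^\infty\|\mathbb EC^\mu_t\|_F^2\,dt$$

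is the floor of $\mu$. For $p=1$ it equals $\int\bar e_\mu^2$.

**Proposition 5.** *With $Q=O^\top O'$,*

$$\frac1d\,\mathbb E\langle\Phi_{P_O}(B),\Phi_{P_{O'}}(B)\rangle=w_1+\sum_{k\ge2}\frac{w_k}{d_1}\sum_{i,j}Q_{ij}^{k+1}. \tag{8}$$

*The last sum is at most $\max_{ij}|Q_{ij}|$ in absolute value.*

The proof is in Appendix C. Unrelated bases give the floor. Any $o(d)$ of the latent directions contribute only $o(1)$ above it.

### 4.2 Models that generalise can stay at the floor for superpolynomially many samples

Equation (8) might suggest that accurate learning always lifts $q$ to one. The next theorem rules this out for every source.

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. For every source $\mu$ and all large $d$, there is a family $P_c=(1+c\psi)P_0$, with $|c|\le\frac12$ and $|\psi|\le1$, supported in a ball of radius $O(\sqrt d)$ in $\mathbb R^d$. As $d\to\infty$:*

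*(a) The denoising curve of $P_c$ tends to that of $\mu$ at every $t>0$, and $|X|^2/d\to1$.*

*(b) Uniformly over $|c-c'|\ge\exp(-d^{c_0})$,*

$$\frac1d\langle\Phi_{P_c}(B),\Phi_{P_{c'}}(B)\rangle\to w_1\quad\text{in probability}.$$

*(c) From $n$ samples of $P_0$, a moment estimator of $c$ attains expected Kullback-Leibler divergence $O(1/n)$ in both directions. Yet both $q$ and $q_\flat$ tend to $w_1$ whenever $d\le n\le\exp(d^{c_0})$.*

The divergence in (c) is neither smoothed nor divided by $d$. For a discrete scalar source, $w_1\le\int\bar e_\mu=2H(\mu)$, where $H$ is the Shannon entropy [15]. A sparse source therefore gives almost orthogonal samples from two distributions that are within $\exp(-d^{c_0})$ in total variation.

The data consist of a small block, which determines a *key*, and a large independent-component block, whose basis is selected by the key. The sampler decides the key in $K\approx d^{c_0}$ stages. Each stage multiplies a discrepancy between the two runs by at least $K/3$, until their keys differ.

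Each stage must act within a window of noise levels of relative width $1/K$. It must also act smoothly, since otherwise the shared noise would erase the discrepancy. Spiked matrices just below the BBP transition [16] have both properties. Their near-Gaussian log-likelihood ratios are classical [17]. Sharpening a threshold by repetition and products follows an old idea in circuit design [18], and the chain of stages was suggested by Tsirelson's example [19]. The proof is in Appendix D.

## 5 Discussion: the two parts of convergence

The overlap splits into the floor $q_\flat$ and the excess $q-q_\flat$. The floor is the part of the average sample that is affine in the seed, and it is fixed by the mean posterior covariance. The excess is nonlinear structure that the two models share.

With a Gaussian bulk, the true distribution has the largest denoising curve that its variance allows. Approaching this curve is then the same as learning the bulk, which explains Theorem 4. For structured data, the two goals separate. A large overlap should be compared with the floor, rather than with zero. An overlap at the floor does not establish memorisation, since the models of Theorem 6 fit a single number.

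## 6 Concluding perspectives

Our results concern continuous-time DDPM with denoisers that are exact for the learnt distribution. A trained network need not be the denoiser of any distribution, and extending (3) to such networks is a natural next step. Convolutional networks are not rotation equivariant, so Theorem 2 does not cover them. Measuring their excess $q-q_\flat$ would show how much of their convergence is nonlinear. Finally, the data in Theorem 6 are artificial and the exponent $c_0$ is very small. We have not determined the best exponent, nor whether natural data show a comparable gap.

# SUPPLEMENTAL MATERIAL

## A Convergence in nonlinear generative models

Equation (2) and comparison with the estimator $Y_T/T$ give

$$\int_T^\infty\mathbb E\|C_t\|_F^2\,dt=\mathbb E|X-m_T|^2\le\min\big(\mathbb E|X|^2,\ d/T\big). \tag{A.1}$$

### A.1 Proof of Theorem 1

Given $B$, the two runs are independent and identically distributed. The Itô isometry therefore gives

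$$dq=|\mathbb EX|^2+\int_0^\infty\mathbb E\langle C_t^{(0)},C_t^{(1)}\rangle_F\,dt=|\mathbb EX|^2+\int_0^\infty\mathbb E\big\|\mathbb E[C_t\mid B]\big\|_F^2\,dt. \tag{A.2}$$

Now apply Jensen's inequality, and then $\|C\|_F^2\ge(\operatorname{tr}C)^2/d$. ∎

### A.2 Proof of Lemma 3

We use Föllmer's inequality [20]: if $u$ is adapted, the law of $W+\int u\,dt$ has divergence at most $\frac12\mathbb E\int|u_t|^2dt$ from Wiener measure.

Put $h=T/r$, $a=(\log r)/(2T)$ and $v(t)=h(e^{at}-1)$. On $[0,T]$ we have $v'\le(\log r)/(2\sqrt r)\le\frac12$. With a new Brownian motion $W'$, define

$$\tilde Y_t=Y_t+\int_0^t\sqrt{v'}\,dW',\qquad\tilde m_t=\mathbb E[X\mid\hat P,\tilde Y_s],\qquad u_t=\tilde m_t-m_t,$$

where $s=h\lfloor t/h\rfloor$. Set $\hat W=W+\int u\,dt$ and $\hat W'=W'-\int u/\sqrt{v'}\,dt$. Since $dB=(X-m_t)\,dt+dW$,

$$dB=(X-\tilde m_t)\,dt+d\hat W,\qquad d\tilde Y=X\,dt+d\hat W+\sqrt{v'}\,d\hat W'.$$

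The drift $X-\tilde m_t$ is constant on each grid interval. Hence the bridges of $B$ between grid points are those of $\hat W$. The grid values of $B$ are functions of $\hat P$, $X$, $\hat W'$ and the grid values of $\hat W$.

If $(\hat W,\hat W')$ were a Brownian motion independent of $(\hat P,X)$, the bridges would be independent of all these variables. Mutual information is at most the divergence from any product law. Föllmer's inequality, applied given $(\hat P,X)$, therefore bounds the information in the lemma by

$$\frac12\int_0^T\Big(1+\frac1{v'}\Big)\mathbb E|u_t|^2dt\le\frac34\int_0^T\frac{\mathbb E|u_t|^2}{v'(t)}\,dt. \tag{A.3}$$

The observation $\tilde Y_s$ has signal-to-noise ratio $s^2/(s+v(s))\ge s-v(s)\ge\phi(t)$, where $\phi(t)=t-he^{at}$. Extend $\bar e$ by $\bar e(0)$ to negative times. Orthogonality of conditional expectations gives

$$\mathbb E|u_t|^2\le d\,[\bar e(\phi(t))-\bar e(t)].$$

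Since $\phi'\ge\frac12$, the times $t\le T$ with $\phi(t)\le x\le t$ lie in $[x,x+2he^{ax}]$. On this interval $v'\ge ahe^{ax}$. By Fubini's theorem, (A.3) is at most

$$\frac34\cdot\frac{2d}a\int_0^T|\bar e'(x)|\,dx\le\frac{3T\,\mathbb E|X|^2}{\log r}.\qquad∎$$

### A.3 Proof of Theorem 2

The lower bound follows as in (A.2), using $\|\Pi_VC\|_F^2\ge(\operatorname{tr}\Pi_VC)^2/D$.

For the upper bound we may assume that $d$ is large. Constants depend only on $R$. Take $T=(\log d)^{1/3}$, $r=\lceil d^{1/4}\rceil$ and $h=T/r$. Let $\mathcal B$ be generated by $(B_t)_{t\le T}$, and set $Z=\mathbb E[X_V\mid\mathcal B]$. Since $\mathbb E[m_T\mid B]$ is $\mathcal B$-measurable, (A.1) gives

$$\mathbb E\langle X_V^{(0)},X_V^{(1)}\rangle=\mathbb E\big|\mathbb E[X_V\mid B]\big|^2\le\mathbb E|Z|^2+d/T.$$

Let $G_j=h^{-1/2}\Pi_V(B_{jh}-B_{(j-1)h})$, and let $\Pi$ project onto the span of $G_1,\dots,G_r$.

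**The part outside the span.** Put $\xi=(I-\Pi)X_V\,\mathbf 1\{|X|^2\le Td\}$. The discarded part has second moment at most $Rd/T$.

The law of $(X,B)$ is invariant under the orthogonal maps of $V$. Given the grid values of $B$, the vector $\xi$ is therefore rotation invariant in a space of dimension $D-r\ge D/2$. Its conditional Laplace transform at $y$ is at most $\exp(Td|y|^2/D)$.

By the Donsker–Varadhan inequality, any law at divergence $J$ from this conditional law has a mean of squared norm at most $4TdJ/D$. Apply this to the law of $\xi$ given $\mathcal B$, average, and use Lemma 3:

$$\mathbb E|(I-\Pi)Z|^2\le C\Big(\frac{T^2d}{\log d}+\frac dT\Big)\le\frac{Cd}T.$$

**The part inside the span.** The Gaussian matrix $(G_1,\dots,G_r)$ has least singular value at least $(1-d^{-1/4})\sqrt D$, except with probability $e^{-c\sqrt d}$. Using the fourth moment on the exceptional event,

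$$\mathbb E|\Pi Z|^2\le\frac{1+Cd^{-1/4}}D\sum_j\mathbb E\langle Z,G_j\rangle^2+C.$$

Let $\varepsilon_t=\langle X_V,X-m_t\rangle-De_{V,t}$, which is centred given $(\hat P,Y_t)$. Then

$$\sqrt h\,\langle X_V,G_j\rangle=\int_{(j-1)h}^{jh}(De_{V,t}+\varepsilon_t)\,dt+\langle X_V,W_{jh}-W_{(j-1)h}\rangle, \tag{A.4}$$

$$\mathbb E\varepsilon_t^2\le2\,\mathbb E\operatorname{Var}\big(|X_V|^2\mid\hat P,Y_t\big)+2\,\mathbb E\big[\|C_t\|_F|m_t|^2\big].$$

Estimating $|X_V|^2$ by $|\Pi_VY_t|^2/t^2-D/t$ bounds the mean conditional variance by $C\min(d^2,\ d/t+d/t^2)$. For the other term use Cauchy–Schwarz and (A.1). Together these give $\int_0^T\mathbb E\varepsilon_t^2\,dt\le C\sqrt T\,d^{3/2}$.

Now condition (A.4) on $\mathcal B$, and note that $\mathbb E\big(\mathbb E[e_{V,t}\mid\mathcal B]\big)^2=\mathbb E[e^{(0)}_{V,t}e^{(1)}_{V,t}]$ for $t\le T$. The inequalities of Minkowski and Jensen yield

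$$\Big(\frac1D\sum_j\mathbb E\langle Z,G_j\rangle^2\Big)^{1/2}\le\Big(D\int_0^T\mathbb E\big[e^{(0)}_{V,t}e^{(1)}_{V,t}\big]dt\Big)^{1/2}+C(Td)^{1/4}+C\sqrt r.$$

The first term on the right is $O(\sqrt d)$ by the lower bound. Squaring and adding the two parts proves (4). ∎

**The spiked setting.** Take $V$ orthogonal to the spikes. The space $V^\perp$ contributes $o(1)$ to $q$. Also $e_t-(D/d)e_{V,t}$ has square at most $k\|C_t\|_F^2/d^2$, whose expected integral is $o(1)$. This proves (5).

For (6), the difference of the two integrands lies between $0$ and $\operatorname{Var}e_t$. Use dominated convergence on $[0,T]$ and (A.1) beyond $T$.

## B From the overlap to the Kullback-Leibler divergence

**Proof of Theorem 4.** Let $g(t)=1/(1+t)$, so that $\int g^2=1$. The best scalar linear estimator gives $\bar e\le g+o(1)g^2$, uniformly in $t$.

Replacing $P^\star$ by $\mathsf N(0,I)$ changes $d\mathcal K_t$ by at most $C(k+\sum_i\mathbb E\langle u_i,X\rangle^2)=o(d)$, as one sees from the two Gaussian log-densities. The I-MMSE identity [15] states that $I(X;Y_t\mid\hat P)=\frac d2\int_0^t\bar e$. Writing the divergence as cross-entropy minus entropy therefore gives, uniformly in $t$,

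$$\mathcal K_t=\frac12\int_0^t(g-\bar e)+o(1),\qquad\text{and hence}\qquad2\bar{\mathcal K}=\int_0^\infty g\,(g-\bar e)+o(1).$$

By Theorem 1,

$$1-q\le\int(g^2-\bar e^2)\le2\int g(g-\bar e)=4\bar{\mathcal K}+o(1).$$

For the other bound, compare with the estimator $gY_t$:

$$e_t\le\mathbb E\big[g^2|X-W_t|^2/d\ \big|\ \hat P,Y_t\big].$$

The right side tends to $g$ in $L^2$, uniformly on bounded time intervals. Equations (5) and (A.1) then give $q\le\int g\bar e+o(1)$, which is the lower bound in (7).

For sharpness, let the algorithm return a point mass at its first training sample with probability $\epsilon$, and $\mathsf N(0,I)$ otherwise. Then $q=(1-\epsilon)^2$ and $\bar e=(1-\epsilon)g$, so $(1-q)/\bar{\mathcal K}\to4-2\epsilon$. Take $\epsilon=1$ and $\epsilon\to0$. ∎

## C Independent components

**Proof of Proposition 5.** We have $\Phi_{P_O}(B)=O\,\Phi_\mu(O^\top B)$, with $\Phi_\mu$ acting on each row. Row $i$ of $O^\top B$ and row $j$ of $O'^\top B$ are Brownian motions with correlation $Q_{ij}$. By Mehler's formula, their images have expected inner product $p\sum_kw_kQ_{ij}^k$. Multiply by $Q_{ij}$, sum over $i,j$, and use $\sum_{ij}Q_{ij}^2=d_1$. ∎

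## D Generalisation without convergence

### D.1 Setting

Let $K\to\infty$ and $\delta=K^{-A}$. We write $\mathsf p$ for a power of $K$ whose exponent is independent of $A$, and $\mathsf p_A$ for one whose exponent may depend on $A$. Both may change from line to line. We choose, in this order:

1. $A\ge300$ so large that each $\mathsf p\,\delta^{0.1}$ below is at most $K^{-16}$;
2. an odd integer $N\asymp K^{A'}$, with $A'$ so large that each $\mathsf p_AN^{-1/4}$ below is at most $\delta$;
3. $c_0$ so small that $K=\lceil d^{c_0}\rceil$ gives $d\ge N^{50}$.

Constants $C$ may depend on $\mu$. An event has *overwhelming probability* if its failure probability decays faster than every power of $K$. Matrix norms without a subscript are operator norms.

### D.2 A label that is revealed in a short time window

For a law carrying a label $s=s(X)\in\{\pm1\}$, define $M(y,t)=\mathbb E[s\mid Y_t=y]$ and $\rho(t)=\mathbb EM(Y_t,t)^2$. The process $M(Y_t,t)$ is a martingale, so $\rho'=\mathbb E|\nabla M|^2$.

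**Lemma 7.** *There is an absolute $\epsilon\in(0,\frac18)$ such that the following holds with $t_j=e^{-(1-j\epsilon)/K}$, $0\le j\le4$. There is a law, called a cell, with dimension and radius at most $\mathsf p_A$, a uniform label, denoiser $m^\circ$ and posterior covariance $C^\circ$, such that:*

*(i) $\rho(t_0)\le\exp(-\delta^{-0.4})$. For $1\le j\le4$, $\sigma_j^2:=1-\rho(t_j)$ lies between $\delta^{j-0.49}$ and $\delta^{j-0.51}$.*

*(ii) $\|C^\circ\|\le K^{101}$ everywhere. With overwhelming probability, $\exp\int_0^{t_4}\|C^\circ(Y_t,t)\|\,dt\le\mathsf p_A$.*

**Proof. One spiked matrix.** Let $L=K^{100}$, $\lambda_+=1$ and $\lambda_-=\lambda=e^{-1/K}$. In the space of Hermitian matrices with the trace inner product, consider the two laws of $\lambda_\pm\sqrt L\,uu^*$, where $u$ is uniform on the unit sphere of $\mathbb C^L$. Call their denoisers $m_\pm$ and their posterior covariances $C_\pm$. Set

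$$v(t)=\log\frac{(1-t\lambda)^2}{(1-t)(1-t\lambda^2)}.$$

We claim that under either law, with overwhelming probability for each $0<t\le t_4$, uniformly in $t$,

$$\|C_\pm\|\le1,\qquad|m_+-m_-|^2=v'(t)+O(1/K). \tag{D.1}$$

The likelihood ratio against pure noise has second moment at most $\mathbb E\exp(tL|\langle u,u'\rangle|^2)\le1/(1-t)\le3K$. By Cauchy–Schwarz we may therefore assume that $Y_t$ is pure noise.

Then $Y_t/\sqrt{tL}$ is a GUE matrix. By rigidity [21], with overwhelming probability all its eigenvalues $x_j$ are within $L^{-0.6}$ of the corresponding quantiles of the semicircle law on $[-2,2]$.

For $\beta=\lambda_\pm\sqrt t$, put

$$g(x)=(1+\beta^2-\beta x)^{-1}=\sum_{k\ge0}\beta^kU_k(x/2).$$

The Chebyshev polynomials $U_k(x/2)$ are orthonormal for the semicircle law. Rigidity shows that the numbers $g_j=g(x_j)$ lie in $[\frac15,CK^2]$ and that $|\sum_jg_j-L|\le CK^{44}$.

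In the eigenbasis of $Y_t$, the posterior phases of the $u_j$ are independent and uniform. The weights $\omega_j=L|u_j|^2$ are independent exponential variables with means $g_j$, conditioned on their sum $\Sigma$ being $L$.

Let $p_\Sigma$ be the unconditioned density of this sum. Fourier inversion gives

$$|p_\Sigma'|\le\int|\xi|(1+\xi^2/25)^{-L/2}d\xi\le C/L.$$

A log-concave density at its mean is at least a constant over its standard deviation. Hence $p_\Sigma(L)\ge cK^{-52}-CK^{-56}$. Adding one or two further exponentials of mean at most $CK^2$ changes the density by $O(K^2/L)$, which is a relative change of $O(K^{-46})$ at $L$. Size-biasing an exponential adds an independent copy to it, so

$$\mathbb E\omega_j=g_j\big(1+O(K^{-46})\big),\qquad\mathbb E\omega_j\omega_k=g_jg_k(1+\mathbf 1_{j=k})\big(1+O(K^{-46})\big).$$

For Hermitian $H$, averaging over the phases gives

$$\operatorname{Var}\big(\sqrt L\,u^*Hu\big)=\frac1L\operatorname{Var}\sum_jH_{jj}\omega_j+\frac1L\sum_{j\ne k}|H_{jk}|^2\,\mathbb E\omega_j\omega_k\le\|H\|_F^2.$$

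Here we bounded the covariance matrix of $\omega$ by its absolute row sums. Finally, with $g_j^\pm$ denoting the two choices of $\beta$,

$$|m_+-m_-|^2=\frac1L\sum_j(g_j^+-\lambda g_j^-)^2+O(1/K)=\sum_{k\ge0}t^k(1-\lambda^{k+1})^2+O(1/K).$$

The last series equals $v'(t)$, which proves (D.1).

**Repetition.** Draw a uniform sign $s$, and then $r=\lceil24A\epsilon^{-1}\log K\rceil$ independent matrices of strength $\lambda_s$. Their norms determine $s$.

Let $h_t$ be half the log-likelihood ratio for $s$. By Itô's formula and a time change, $sh_t=\tau_t+\tilde W_{\tau_t}$ for a Brownian motion $\tilde W$. Here $\tau_t'$ is the sum of $\frac14|m_+-m_-|^2$ over the $r$ matrices. The posterior covariance of this block has norm at most $\max\|C_\pm\|+\tau_t'$.

All these rates are bounded by $\mathsf p$. Markov's inequality, applied to the measure of the times at which (D.1) fails, gives $|\tau_t-rv(t)/4|\le1$ with overwhelming probability.

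For deterministic $\tau$, Cameron–Martin gives

$$\mathbb E\operatorname{sech}^2(\tau+\tilde W_\tau)=e^{-\tau/2}\,\mathbb E\operatorname{sech}\tilde W_\tau\asymp e^{-\tau/2}(1+\tau)^{-1/2}.$$

Apply this at $\tau=rv(t_j)/4-1$. The function $\log\operatorname{sech}^2$ is 2-Lipschitz, and the next two time units of $\tilde W$ are independent of $\tilde W_\tau$. The mean squared error of the sign is therefore

$$\varepsilon_j:=\mathbb E\operatorname{sech}^2h_{t_j}=\exp\big(-rv(t_j)/8+o(r)\big).$$

**Parity.** A cell consists of $a$ independent blocks, and its label is the product of their signs. Thus $\rho(t_j)=(1-\varepsilon_j)^a$. Direct expansion gives

$$v(t_j)=\log\tfrac43+j\epsilon/3+O(\epsilon^2)+o(1).$$

With $a=\lceil(4/3)^{r/8}\delta^{-1/2}\rceil$ we get $a\varepsilon_j=\delta^{j-1/2+O(\epsilon)+o(1)}$. This proves (i) for small $\epsilon$.

The matrix $C^\circ$ is block diagonal, with norm at most $rL$. Whenever (D.1) holds for all $ar$ matrices, its norm is at most $2+rv'/4$. Integrating, with the same use of Markov's inequality, proves (ii). ∎

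The first two spatial derivatives of $M$ and $m^\circ$ are cumulants of bounded variables. They are therefore bounded by $\mathsf p_A$.

### D.3 The data and their denoiser

Put $\eta=\delta^{11/8}$. By Lemma 7,

$$\sigma_1,\quad\eta/\sigma_3,\quad\sigma_2^2/\eta,\quad\sigma_4/\eta\quad\text{are all at most }\delta^{0.1}. \tag{D.2}$$

Choose a smooth nondecreasing staircase $S$ such that $S(x+\eta)=S(x)+\eta$, $S=0$ on $|x|\le\frac\eta2(1-K^{-2})$, and $|S^{(j)}|\le CK^{2j}\eta^{1-j}$ for $1\le j\le3$. Define

$$\psi(x)=\sin(K^{-8}x),\qquad f(x)=\tfrac12\sin\big(K^{11}S(x)\big).$$

Take $K$ *stages*, each made of $N$ independent cells with labels $s_{j,i}$. Let $\theta_j=N^{-1/2}\sum_is_{j,i}$. Reweight the joint law by

$$h_c=\big(1+c\,\psi(\theta_1)\big)\prod_{j=2}^K\big(1+f(\theta_{j-1})\,\psi(\theta_j)\big).$$

Since $\psi$ is odd, the factors are Markov transition densities. In particular, each stage has density at most $\frac32$ with respect to independent cells.

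Scale stage $j$ by $\sqrt{\alpha_j}$, where $\alpha_j=d^{3/4}e^{-2j\epsilon/K}$. The stages together have dimension and squared norm $o(d)$.

The *key* $\kappa$ is the vector of nearest integers to the $\theta_j/\eta$. It takes at most $(N+1)^K$ values. Append an independent-component block $O_\kappa\Xi$ with as many rows as fit, and pad with zeros to dimension $d$. Choose the bases so that all entries of $O_\kappa^\top O_{\kappa'}$ are at most $d^{-1/4}$ in absolute value when $\kappa\ne\kappa'$. Independent Haar matrices have this property by a union bound. This defines $P_c=(1+c\psi(\theta_1))P_0$.

We describe stage $j$ in its own units, undoing the scaling, so that its *internal time* is $\alpha_jt$. Every stage has passed internal time $t_4$ by the time $T_*=2d^{-3/4}$.

Let $\nu$ be the product law on labels with means $M_{j,i}=M(Y_{j,i},\cdot)$. For the large block, set

$$Z_\kappa(y,t)=\mathbb E\,e^{\langle y,O_\kappa\Xi\rangle-t|\Xi|^2/2},\qquad m_\kappa=\nabla\log Z_\kappa,\qquad\ell_\kappa=\log(Z_\kappa/Z_{\kappa_0}),$$

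where $\kappa_0$ is a fixed key. Each $m_\kappa$ is $C$-Lipschitz and bounded by $C\sqrt d$.

By Bayes' rule, the posterior of the labels is proportional to $h_ce^{\ell_\kappa}\nu$. Let $\pi$ be its marginal on keys. The large block has drift $\sum_\kappa\pi(\kappa)m_\kappa$. In internal time, a cell satisfies

$$dY_{j,i}=\big(m^\circ+N^{-1/2}b_{j,i}\nabla M\big)dt+dB_{j,i},\qquad b_{j,i}=\sqrt N\,\frac{\partial\log\nu(h_ce^{\ell_\kappa})}{\partial M_{j,i}}. \tag{D.3}$$

For $x_j=\nu(\theta_j)=N^{-1/2}\sum_iM_{j,i}$, Itô's formula gives

$$dx_j=\frac1N\sum_i|\nabla M_{j,i}|^2\,b_{j,i}\,dt+\frac1{\sqrt N}\sum_i\nabla M_{j,i}\cdot dB_{j,i}. \tag{D.4}$$

### D.4 Typical events

Fix $c,c'$ with $z_0:=|c'-c|\ge e^{-K}$, and run both samplers from the same seed. Primes mark the second run, and stars mark the values $\theta_j^*,\kappa^*$ of an output.

Each run has the form $tX+W_t$. Up to a factor $\frac32$, probabilities concerning one stage can thus be bounded using independent cells.

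Call a time *regular* if, in both runs, each stage $j$ satisfies the following at its internal time $t$.

- If $t\le t_0$, then all $|M_{j,i}|\le e^{-K^3}$.
- If $t_0\le t\le t_4$, then $|x_j|\le K^2$. Moreover, the averages over $i$ of $M_{j,i}^2$ and $|\nabla M_{j,i}|^2$ are within $N^{-1/4}$ of $\rho(t)$ and $\rho'(t)$.
- If $t\ge t_l$ with $l\in\{2,4\}$, then $|\theta_j^*-x_j|\le K^2\sigma_l$ and $\nu(|\theta_j-x_j|>K^2\sigma_l)\le e^{-K^3}$.

A given time is irregular with probability at most $e^{-K^3}$. The first condition follows from Lemma 7(i), and the second from Hoeffding's inequality. For the third, apply Bernstein's inequality to the variables $s_{j,i}-M_{j,i}$, and then Markov's inequality to the conditional probability.

With probability $1-O(1/K)$, all of the following hold in both runs.

**(E1)** For all $j$, $|\theta_j^*-\eta\kappa_j^*|\le\eta(\frac12-K^{-2})$ and $|\cos(K^{11}\theta_j^*)|\ge K^{-2}$. Indeed, the excluded set has Gaussian measure $O(K^{-2})$ and meets $[-K,K]$ in at most $\mathsf p_A$ intervals. Apply the Berry–Esseen theorem.

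**(E2)** Each cell obeys the integral bound of Lemma 7(ii), and $\int_0^{t_0}|\nabla M|\,dt\le e^{-K^{102}}$. The latter follows from $\mathbb E\int_0^{t_0}|\nabla M|^2dt=\rho(t_0)$.

**(E3)** In the large block, every row of every $O_\kappa^\top B_t$ has norm at most $Kd^{-3/8}$ for $t\le T_*$. This is a Gaussian union bound.

**(E4)** The irregular times in $[0,T_*]$ have measure at most $e^{-K^3/2}$.

**(E5)** The martingale part $\mathcal M_j$ of $x_j'-x_j$ on $[t_0,t_4]$ satisfies $|\mathcal M_j|\le K(\langle\mathcal M_j\rangle^{1/2}+e^{-K^2})$ throughout. To see this, change time to a Brownian motion and take a union bound over $O(K^2)$ dyadic scales.

### D.5 The two keys differ

**Lemma 8.** *On (E1)–(E5), the two outputs have different keys.*

**Proof.** Suppose that the keys agree. The argument is deterministic from here on.

A stage is *live* while its internal time lies in $[t_0,t_4]$. *Period $k$* is the interval in which stage $k$ runs through $[t_0,t_2]$. During it, stage $k-1$ runs through $[t_2,t_4]$, and no other stage is live.

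Put $\Delta_j=x_j'-x_j$ and $\Delta_0=c'-c$. Over all times up to the end of period $k$, define

$$\mathcal S_k=z_0\vee\sup_{j\text{ live}}|\Delta_j|,\qquad U=z_0\vee\sup_{j\text{ live},\,i}\sqrt N\,|Y'_{j,i}-Y_{j,i}|,\qquad\Lambda=\sup_\kappa|\ell_\kappa'-\ell_\kappa|.$$

Errors of size $K^{O(1)}e^{-K^2}$ are called *negligible*. They are absorbed into the bounds below because $z_0\ge e^{-K}$. By (E4), irregular times contribute negligibly to all integrals.

**Step 1: the large block has little influence before $T_*$.** Let $u_i$ be the rows of $O_\kappa^\top y$. Then $\log Z_\kappa=\sum_iF(u_i,t)$, where $F$ has bounded third derivatives and $|\nabla F(0,t)|\le Ct$. The Taylor terms of orders zero and two do not depend on $\kappa$ after summation.

In this block $|Y_t-B_t|\le CT_*\sqrt d$. Together with (E3), this gives

$$|\ell_\kappa|\le C\max_\kappa\sum_i\big(t|u_i|+|u_i|^3\big)\le CK^3d^{-1/8}\le N^{-5}.$$

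Flipping one label changes $\log h_c$ by at most $\mathsf p/\sqrt N$. Hence $|b_{j,i}|\le\mathsf p$ throughout $[0,T_*]$.

On the segment between the two runs, $|m_\kappa(y)|\le C(|y|+t\sqrt d)\le CKd^{1/8}$. By Grönwall's lemma, the two large blocks differ by at most $C\sqrt d\int\|\pi'-\pi\|_1dt$. Therefore

$$\Lambda\le CKd^{5/8}\int\|\pi'-\pi\|_1\,dt, \tag{D.5}$$

where the integral runs to the end of period $k$, which is before $T_*$.

**Step 2: each cell is stable.** By (D.3), (E2) and $\|C^\circ\|\le K^{101}$, the difference $y=Y'_{j,i}-Y_{j,i}$ is negligible at time $t_0$. Afterwards, as long as $|y|\le N^{-1/4}$,

$$|\dot y|\le\big(\|C^\circ(Y_{j,i},t)\|+1\big)|y|+\mathsf p_AN^{-1/2}|b'_{j,i}-b_{j,i}|.$$

Grönwall's lemma and (E2) give, up to a negligible error,

$$\sqrt N\,|y(t)|\le\mathsf p_A\int_{t_0}^t|b'_{j,i}-b_{j,i}|\le\mathsf p_A. \tag{D.6}$$

The restriction on $|y|$ is thus never reached, and (D.6) holds up to $t_4$.

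**Step 3: only the live stages matter.** Consider a regular time in period $k$. For stages beyond $k$, replace $\nu$ by the uniform law. For stages $j\le k-2$, condition $\nu$ on $|\theta_j-x_j|\le K^2\sigma_4$. Since $2^{-K}\le h_c\le2^K$, these changes affect $\pi$ and the live $b_{j,i}$ negligibly.

By (E1) and (D.2), each conditioned $\theta_j$ lies on the flat step of $S$ that contains $\theta_j^*$. This step is the same in both runs. The old stages therefore contribute a constant factor, while the future factors of $h_c$ integrate to one. Up to that constant, $\nu(h_ce^{\ell_\kappa})$ becomes $\nu(h\,(1+\zeta))$, where

$$h=\big(1+f_*\,\psi(\theta_{k-1})\big)\big(1+f(\theta_{k-1})\,\psi(\theta_k)\big)\in\big[\tfrac14,\tfrac94\big].$$

For $k\ge3$, the number $f_*=f(\theta_{k-2}^*)$ is common to both runs. For $k=2$ it is $c$, and for $k=1$ we take $h=1+c\psi(\theta_1)$. The function $\zeta$ is a conditional average of $e^{\ell_\kappa}-1$. It satisfies $|\zeta|\le2N^{-5}$ and $|\zeta'-\zeta|\le2\Lambda$.

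This representation gives $\|\pi'-\pi\|_1\le\mathsf p_A\sqrt N\,U+C\Lambda$. The same bound holds in earlier periods and before period 1. Then (D.5) yields $\Lambda\le N^{-4}U$.

For any function $\varphi$ of the labels, $\nu(\varphi)$ is multilinear in the $M_{j,i}$, and its partial derivatives are bounded by $\sup|\varphi|$. It follows that dropping $\zeta$ changes $b'_{j,i}-b_{j,i}$ by $O(U/N)$.

**Step 4: linear response.** Write $\partial_j=\partial/\partial\theta_j$ and $\partial_0=\partial/\partial c$. Taylor expansion in one or two labels gives

$$\frac{\partial\nu(h)}{\partial M_{j,i}}=\frac{\nu(\partial_jh)}{\sqrt N}+O\Big(\frac{\mathsf p_A}N\Big),\qquad\frac{\partial^2\nu(h)}{\partial M_{j,i}\,\partial M_{l,i'}}=\frac{\nu(\partial_j\partial_lh)}N+O\Big(\frac{\mathsf p_A}{N^{3/2}}\Big).$$

The second formula holds for distinct cells, and the derivative vanishes for equal cells. Integrate along the segment from $(M,c)$ to $(M',c')$ to obtain

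$$b'_{j,i}-b_{j,i}=\sum_lJ_{jl}\Delta_l+O\big(\mathsf p_AN^{-1/2}U\big).$$

Here $l$ runs over $0$ and the live stages, and $J_{jl}$ is the average along the segment of

$$\frac{\nu(\partial_j\partial_lh)}{\nu(h)}-\frac{\nu(\partial_jh)\,\nu(\partial_lh)}{\nu(h)^2}.$$

Since $|J_{jl}|\le\mathsf p_A$, (D.6) gives $U\le\mathsf p_A(\mathcal S_k+N^{-1/2}U)$, and hence $U\le\mathsf p_A\mathcal S_k$.

Now subtract the two copies of (D.4). The gradients of $M$ differ by at most $\mathsf p_AU/\sqrt N$, so $\langle\mathcal M_j\rangle\le\mathsf p_AU^2/N$. By (E5) and regularity, for a live stage and internal times $s<t$ in period $k$,

$$\Delta_j(t)-\Delta_j(s)=\int_s^t\rho'\sum_lJ_{jl}\Delta_l+O(\delta\,\mathcal S_k). \tag{D.7}$$

Moreover, $\Delta_k(t_0)$ is negligible.

**Step 5: the coefficients.** We have $|f'|\le CK^{13}$ and $|f''|\le\mathsf p/\eta$. For live stages at regular times, $\nu|\psi(\theta_j)|\le2K^{-6}$ and $\nu(\psi'(\theta_j))=K^{-8}(1+O(K^{-6}))$.

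It follows that $|J_{kk}|\le CK^{-16}$, and that $J_{10}=(1+o(1))K^{-8}$ in period 1. For $k\ge2$,

$$|J_{k-1,l}|\le\mathsf p/\eta,\qquad|J_{k0}|\le CK^{-8},\qquad J_{k,k-1}=K^{-8}\,\nu\big(f'(\theta_{k-1})\big)+O(1/K),$$

where the last expression is averaged along the segment.

We evaluate it in the first half of period $k$, when stage $k-1$ lies in $[t_2,t_3]$. By regularity and (D.6), the variance of $\theta_{k-1}$ under $\nu$ lies between $\sigma_3^2/2$ and $2\sigma_2^2$ along the whole segment. For $|\xi|\le\sqrt N$,

$$\big|\nu(e^{\mathrm i\xi\theta_{k-1}})\big|^2=\prod_i\Big(1-(1-M_{k-1,i}^2)\sin^2\frac\xi{\sqrt N}\Big)\le e^{-\xi^2\sigma_3^2/4}.$$

The function $S'$ is $\eta$-periodic with mean one, and its $j$th Fourier coefficient is $O(K^6/j^2)$. Hence

$$|\nu(S')-1|\le CK^6\Big(e^{-\sigma_3^2/\eta^2}+\frac1{\eta\sqrt N}\Big)\le K^{-4}.$$

Because the keys agree, the two outputs' values of $\theta_{k-1}$ differ by at most $\eta$. Regularity then gives $\nu|S(\theta_{k-1})-\theta_{k-1}^*|\le CK^2\sigma_2$ along the segment. Since $f'=\frac12K^{11}\cos(K^{11}S)\,S'$, we conclude that

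$$J_{k,k-1}=\Gamma_k+O(1/K),\qquad\Gamma_k=\tfrac12K^3\cos(K^{11}\theta_{k-1}^*).$$

By (E1), $K/2\le|\Gamma_k|\le K^3/2$.

**Step 6: growth.** Let $z_k=|\Delta_k(t_2)|$. In period 1, (D.7) gives $\mathcal S_1=z_0$ and $z_1\ge K^{-8}z_0/2$. Assume inductively that $z_{k-1}\ge z_1$ and $\mathcal S_{k-1}\le K^9z_{k-1}$.

We have $\int_{t_2}^{t_4}\rho'\le\sigma_2^2$ and $\int_{t_1}^{t_2}\rho'\le\sigma_1^2$. By (D.2), (D.7) and Step 5, throughout period $k$,

$$\Delta_{k-1}=\Delta_{k-1}(t_2)+O(K^{-16}\mathcal S_k),$$

$$\Delta_k(t)=\Gamma_k\,\rho(t\wedge t_1)\,\Delta_{k-1}(t_2)+O\big(z_{k-1}+K^{-16}\mathcal S_k\big).$$

These bounds first give $\mathcal S_k\le\max(\mathcal S_{k-1},K^3z_{k-1})\le K^9z_{k-1}$. They then give $z_k\ge(K/3)z_{k-1}$, which closes the induction. Consequently

$$z_K\ge\tfrac12(K/3)^{K-1}K^{-8}e^{-K}.$$

This contradicts the trivial bound $z_K\le2\sqrt N$. ∎

### D.6 Proof of Theorem 6

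**(a)** By (E1) and regularity, rounding each $x_j/\eta$ at time $T_*$ recovers the key with probability $1-o(1)$. Hence $\mathbb E[1-\pi_t(\kappa^*)]=o(1)$ uniformly for $t\ge T_*$. Given the key, the large block has exactly the denoising curve of $\mu$. The stages have squared norm $o(d)$, and $|\Xi|^2/d\to1$ by the law of large numbers. This proves (a).

**(b)** Fix $T$. Let $Y^\kappa$ solve (1) with drift $m_\kappa$ and the seed of the large block. By Grönwall's lemma, the large block of $Y_T$ is within

$$Ce^{CT}\sqrt d\int_0^T\big(1-\pi_t(\kappa^*)\big)dt$$

of $Y_T^{\kappa^*}$. This is $o(\sqrt d)$ in probability, and the same holds for the second run.

The keys depend on the seed, so we treat all pairs $\kappa\ne\kappa'$ at once. The variable $|Y_T^\kappa-Y_T^{\kappa'}|$ is Lipschitz in the Cameron–Martin norm of the seed, with a constant independent of $d$. By Gaussian concentration, it is within $d^{1/4}$ of its root mean square, except with probability $e^{-c_T\sqrt d}$. There are only $e^{O(K\log K)}$ pairs, so a union bound applies.

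By Proposition 5 and the choice of bases, this root mean square is

$$T\sqrt d\,\Big(\sqrt{2(1-w_1)}+O(T^{-1/2})+o(1)\Big).$$

By Lemma 8 the two keys differ with probability $1-O(1/K)$. Also $\mathbb E|X-Y_T/T|^2=d/T$. Letting $d\to\infty$ and then $T\to\infty$ gives $|X-X'|^2/d\to2(1-w_1)$ in probability. Together with (a), this proves (b).

**(c)** Let $\hat c$ be the empirical mean of $\operatorname{sign}\theta_1$, divided by $\mathbb E_{P_0}[\psi(\theta_1)\operatorname{sign}\theta_1]\asymp K^{-8}$ and clipped to $[-\frac12,\frac12]$. Then $\mathbb E\hat c^2\le CK^{16}/n$.

Each Kullback-Leibler divergence between $P_{\hat c}$ and $P_0$ is at most the corresponding $\chi^2$ divergence. Both are therefore at most $2\hat c^2K^{-16}$, which has expectation $O(1/n)$.

For $n\ge d$, clipping has probability $o(1)$. Two independent empirical means coincide with probability $O(n^{-1/2})$. Outside these events, the two estimates differ by at least $1/n\ge\exp(-d^{c_0})$. Part (b) and boundedness give $q\to w_1$.

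Finally, revealing the key can only reduce the mean posterior covariance. The large block of $\mathbb EC_t$ thus dominates $I\otimes\mathbb EC_t^\mu$ in the positive semidefinite order, so $q_\flat\ge w_1-o(1)$. Theorem 1 gives $q_\flat\le q$, which completes the proof. ∎
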